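# Entrywise Guarantees for One-Bit Matrix Completion via Fisher Proximal Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear-norm penalized likelihood is the standard method for recovering a low-rank matrix from binary observations, but its guarantees control only the average error. Known entrywise guarantees concern other estimators and assume that all nonzero singular values are large. We prove an entrywise bound for the convex estimator itself, with no assumption on the singular values and with unknown, non-uniform sampling probabilities. We also determine the minimax entrywise error. For $n\times n$ matrices with bounded entries and leverage scores at most $k/n$, observed at rate $p$, it is of order $\min\{1,\sqrt{k(k+\log n)/(np)}\}$. Penalized likelihood attains this rate at bounded rank, and a convex Fisher-normalized variant attains it at every rank. The proof represents the estimator as a proximal step in the Fisher metric and bounds the influence of each row and column.

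## 1 Introduction

Predicting missing binary responses from a low-rank model is a basic task in recommendation, educational testing and network analysis. Decisions in these settings concern one user and one item. A small average error does not justify them, since it allows every prediction for a given user to be wrong.

The usual estimator minimizes the negative log-likelihood with a nuclear-norm constraint or penalty. Its Frobenius error has been studied since Davenport et al. [2], see also [3, 4, 5]. To our knowledge, it has remained open whether this estimator is entrywise consistent, and what entrywise accuracy is possible when the factors may be weak. Existing entrywise results use non-convex or multi-stage procedures and require a lower bound on the smallest nonzero singular value [6, 7, 8, 9]. Without that bound, the rank and the singular subspaces cannot be recovered, so arguments that first locate the factors do not apply.

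We answer both questions using an idea from data influence. Lev and Wilson [1] describe the response of a regularized estimator to a perturbation by a proximal step in which the Fisher information replaces the Hessian. This description does not differentiate the regularizer. It therefore remains useful where singular values enter or leave the solution, which is the difficulty created by weak factors.

Our contributions are the following.

- **Entrywise accuracy of the convex estimator.** We bound the largest entrywise error of every minimizer of the penalized likelihood. No eigengap, condition number, sample splitting or constraint on the entries of the estimate is needed.
- **The minimax rate, attained by a convex program.** Dividing the score by the Fisher information gives a second convex loss with a better bound at large rank. We prove a matching lower bound, including the logarithm, for all sampling rates.

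**Notation:** $A_i$ is row $i$ of $A$, written as a column vector. We use $\|\cdot\|$ for the Euclidean and operator norms. The Frobenius, nuclear and largest-entry norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$. The entrywise product is $A\circ B$, and $1/A$ is the entrywise reciprocal. The factorization norm is
$$\gamma_2(A)\triangleq\min_{A=XY^\top}\ \max_i\|X_i\|\,\max_j\|Y_j\|\ \ge\ \|A\|_\infty .$$

## 2 Problem Statement

Let $M^*\in\mathbb R^{n\times n}$, with $n\ge2$ and $\|M^*\|_\infty\le\alpha$. The response $Y_{ij}$ has a distribution indexed by $M^*_{ij}$. It is observed when $\delta_{ij}=1$, where $\delta_{ij}\sim\mathrm{Bernoulli}(p_{ij})$. All these variables are independent. For a loss $\ell$ and a lower bound $p$ on the $p_{ij}$, we study
$$\hat M\in\operatorname*{argmin}_Z\ \frac1p\sum_{i,j}\delta_{ij}\,\ell(Y_{ij},Z_{ij})+\lambda\|Z\|_* .\tag{1}$$
The estimator does not use the rank or the individual $p_{ij}$.

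**One-bit observations.** Here $Y_{ij}\sim\mathrm{Bernoulli}(f(M^*_{ij}))$. We call $f:\mathbb R\to(0,1)$ *admissible* if it is $C^3$, $f'>0$, and both $\log f$ and $\log(1-f)$ have strictly negative second derivatives. The logistic and probit links are admissible. The likelihood loss is
$$\ell^{\mathrm{ML}}(y,z)\triangleq-y\log f(z)-(1-y)\log(1-f(z)).$$

**Exponential families.** For natural parameter $M^*_{ij}$ and log-partition function $b$, the loss is $b(z)-yz$. Binomial and Poisson responses are examples.

### 2.1 Inference Objective

Our goal is to bound $\|\hat M-M^*\|_\infty$. Such a bound controls all predicted probabilities at once. It also shows that, for every user, any two items separated by more than twice the bound are ranked correctly. Some incoherence is necessary, since a matrix supported on one entry cannot be estimated consistently in this norm.

## 3 The Fisher Proximal Step

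Put $a_{ij}\triangleq\delta_{ij}/p$. The loss in (1) is separable, so its negative gradient, Hessian and expected Hessian at $M^*$ can be stored as $n\times n$ arrays:
$$W_{ij}\triangleq-a_{ij}\ell'(Y_{ij},M^*_{ij}),\qquad H_{ij}\triangleq a_{ij}\ell''(Y_{ij},M^*_{ij}),\qquad F\triangleq\mathbb E H .$$
For a likelihood loss, $F$ is the Fisher information divided by $p$. The expectation includes the sampling pattern. Thus $F$ is positive everywhere, whereas $H$ vanishes at unobserved entries. Following [1], define
$$\operatorname{prox}^F(A)\triangleq\operatorname*{argmin}_Z\ \frac12\sum_{i,j}F_{ij}(Z_{ij}-A_{ij})^2+\lambda\|Z\|_* .$$
We will show that
$$\hat M=\operatorname{prox}^F\big(M^*+(1/F)\circ N\big),\tag{2}$$
where $N$ is a perturbation of $W$ whose operator norm is a small fraction of $\lambda$. The effect of unequal Fisher weights on this step is measured by
$$\chi\triangleq\min\big\{\sqrt r,\ \max\{1,\gamma_2(1/F)\}\big\},$$
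where $r$ is the rank bound of Assump. 1 below.

### 3.1 The Fisher-Normalized Loss

Equation (2) suggests choosing a loss for which $F$ is constant. In the one-bit model, the information in one response is $f'^2/(f(1-f))$. Dividing the derivative of $\ell^{\mathrm{ML}}$ by it and integrating gives
$$\ell^{\mathrm{FN}}(y,z)\triangleq\int_0^z\frac{f(s)-y}{f'(s)}\,ds .$$
The derivative of this loss is $1/(\log f)'$ for $y=0$ and $1/(\log(1-f))'$ for $y=1$. Hence its second derivative is strictly positive for every admissible link. That second derivative also equals $1-(f-y)f''/f'^2$, whose expectation at the true parameter is one. Therefore $F_{ij}=p_{ij}/p$, whatever the value of $M^*$.

For the logistic link and labels $\tilde y=2y-1$, the loss is $e^{-\tilde yz}-\tilde yz$ up to a constant. It belongs to the known family of proper composite losses [19]. What we use is its constant expected curvature.

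## 4 Theoretical Analysis

### 4.1 Related work

We work under the following assumptions, for a constant $\kappa\ge\max\{1,\alpha\}$.

**Assumption 1 (Incoherence).** There are $U,V\in\mathbb R^{n\times r}$ with orthonormal columns, $r\ge1$, such that $M^*=UU^\top M^*VV^\top$ and $\|U_i\|^2,\|V_i\|^2\le\mu r/n$ for all $i$.

**Assumption 2 (Sampling).** For all $i,j$, we have $p\le p_{ij}\le\kappa p$.

**Assumption 3 (Loss).** Each $\ell(y,\cdot)$ is convex on $\mathbb R$. On $[-\alpha-1,\alpha+1]$, its second derivative is $\kappa$-Lipschitz and lies in $[1/\kappa,\kappa]$. The score $\ell'(Y_{ij},M^*_{ij})$ has mean zero and absolute value at most $\kappa$.

Under conditions similar to Assumps. 2 and 3, penalized likelihood with a constraint on the entries has mean squared error of order $r\log n/(np)$ [4, 5]. These results do not bound individual entries.

The closest entrywise result is that of Chen and Li [6]. They refine a Frobenius-consistent estimate by row and column regressions, using the rank and a lower bound on the $r$th singular value. Related results for non-convex likelihood maximization and multi-stage procedures assume a fixed number of strong factors [7, 8, 9].

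For the squared loss, Chen et al. [10] obtain entrywise bounds for the convex estimator by comparing it with a non-convex iteration, see also [11]. They require the smallest nonzero singular value to be well above the noise level, and their sample size grows with the condition number.

Our proof uses the leave-one-row-out construction of [12, 13, 14]. We apply it directly to (1), through an optimizer comparison in the manner of [1, 15].

### 4.2 Entrywise Error Bounds

We first bound the displacement of a Fisher proximal step. Assumps. 2 and 3 give $1/\kappa\le F_{ij}\le\kappa^2$.

**Lemma 1.** *Suppose Assumps. 1–3 hold. Let $t\in[0,1]$ and $\|N\|\le\lambda$, and put $\Delta=\operatorname{prox}^F(tM^*+(1/F)\circ N)-tM^*$. Then*
$$\|\Delta\|_F\le3\kappa\lambda\sqrt r,\qquad\|\Delta\|\le3\kappa\lambda\chi .$$

*Proof sketch.* Both bounds follow from the optimality condition of the proximal problem. See App. B. ∎

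**Theorem 1.** *Suppose Assumps. 1–3 hold. There are $\varepsilon\in(0,1)$ and $C<\infty$, depending only on $\kappa$, with the following property. Let $k\ge\mu r\chi^2$ and*
$$\frac1\varepsilon\sqrt{\frac np\Big(1+\frac{\log n}{k}\Big)}\ \le\ \lambda\ \le\ \frac{\varepsilon n}{k}.\tag{3}$$
*With probability at least $1-n^{-10}$, every minimizer of (1) satisfies*
$$\|\hat M-M^*\|_\infty\le\gamma_2(\hat M-M^*)\le\frac{C\lambda k}{n},$$
*and every row and column of $\hat M-M^*$ has Euclidean norm at most $C\lambda\sqrt{k/n}$.*

*Proof sketch.* By (2) and Lem. 1, the gradient of the loss at the solution has only $O(r)$ singular values comparable to $\lambda$. If a row has small influence, the corresponding singular vectors lie near a low-dimensional subspace that is independent of that row. This forces them to be spread out and well sampled. In turn, the objective has enough curvature to make each row's influence small. We close this circle by increasing the signal continuously from zero. The full proof is in App. C. ∎

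Define
$$\psi(k)\triangleq\sqrt{\frac{k(k+\log n)}{np}} .$$
The range (3) is nonempty exactly when $\psi(k)\le\varepsilon^2$, and its left endpoint gives error $O(\psi(k))$. The corollaries use this endpoint. Their constants depend only on $f$, $\alpha$ and $\max p_{ij}/p$, and their conclusions hold with probability at least $1-n^{-10}$. The proofs are in App. D.

**Corollary 1 (Penalized likelihood).** *Let $f$ be admissible, let $\ell=\ell^{\mathrm{ML}}$, and suppose Assumps. 1 and 2 hold. Put $k=\mu r^2$. If $\psi(k)\le c$, then $\|\hat M-M^*\|_\infty\le C\psi(k)$. For the logistic link with $p_{ij}=p$ and $\gamma_2(M^*)\le\gamma$, one may instead take $k=\mu r(2+2e^\gamma)^2$.*

**Corollary 2 (Fisher-normalized loss).** *Let $f$ be admissible, let $\ell=\ell^{\mathrm{FN}}$, and suppose Assumps. 1 and 2 hold. Suppose the matrix $(p_{ij})$ has rank one, as it does under uniform sampling. Put $k=\mu r$. If $\psi(k)\le c$, then*
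$$\|\hat M-M^*\|_\infty\le C\,\frac{\mu r+\sqrt{\mu r\log n}}{\sqrt{np}} .$$

The next theorem shows that both terms are needed. Let $\mathcal M(k)$ be the set of matrices with $\|M\|_\infty\le\alpha$ that satisfy Assump. 1 for some $\mu,r$ with $\mu r\le k$.

**Theorem 2.** *Let $f$ be admissible with $f(-z)=1-f(z)$, and let $\alpha>0$. For all $2\le k\le n$ and $p_{ij}=p\in(0,1]$,*
$$\inf_{\tilde M}\ \sup_{M^*\in\mathcal M(k)}\mathbb E\|\tilde M-M^*\|_\infty\ \asymp\ \min\{1,\psi(k)\},$$
*with constants depending only on $f$ and $\alpha$. The lower bound already holds for matrices of rank at most one.*

*Proof sketch.* The upper bound follows from Corol. 2. For the lower bound, we either perturb one unknown row, or hide one large entry in a factor too weak to detect. See App. E. ∎

Thus uniform entrywise consistency over $\mathcal M(k)$ is possible if and only if $np/(k^2+k\log n)\to\infty$.

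**Remark 1 (Tuning).** The choice $\lambda=\varepsilon^{-1}\sqrt{2n/p}$ does not depend on $\mu$ or $r$. Applying Th. 1 with $k=\max\{\mu r\chi^2,\log n\}$ gives error $O(k/\sqrt{np})$ whenever this quantity is small enough. This loses at most a factor of order $\sqrt{\log n}$.

**Remark 2 (Unbounded responses).** If $np\ge\log^3n$, Th. 1 also holds for scores with sub-exponential norm at most $\kappa$. This covers the Poisson likelihood. The only change is described after Lem. 2.

## 5 Concluding Remarks

Nuclear-norm penalized likelihood is entrywise accurate even when the latent factors cannot be identified. Normalizing its score by the Fisher information preserves convexity and gives the minimax rate at every rank.

We do not know whether the factor $\chi^2$ is necessary for the unmodified likelihood at large rank. We have also not optimized the dependence on $\alpha$, which matters when response probabilities approach zero or one.

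## Appendix A. Definitions and Useful Facts

We use four standard facts.

**(F1) Schur's bounds.** We have $\|A\circ B\|\le\gamma_2(A)\|B\|$. Also, $\|A\|$ is at most the largest $\ell_1$ norm of a row or column. The function $\gamma_2$ is a norm, and $\gamma_2(A\circ B)\le\gamma_2(A)\gamma_2(B)$.

**(F2) Subgradients.** If $G\in\lambda\partial\|Z\|_*$, then $\|G\|\le\lambda$, $\langle G,Z\rangle=\lambda\|Z\|_*$, $GZ^\top\succeq0$ and $G^\top Z\succeq0$. The column and row spaces of $Z$ lie in the left and right singular subspaces of $G$ for the singular value $\lambda$.

**(F3) Random matrices [18].** Let $X$ be $n\times n$ with independent centered entries, bounded by $b$ and with variances at most $\sigma^2$. For a universal $C$ and all $x\ge0$,
$$\mathbb P\big(\|X\|>C\sigma\sqrt n+Cb\sqrt{x+\log n}\big)\le e^{-x}.$$

**(F4) Nets.** The unit ball of a $d$-dimensional normed space has a $1/4$-net of size at most $9^d$. The norm of a linear or bilinear form is at most twice its largest absolute value on the net.

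## Appendix B. Proof of Lem. 1

Put $Z=tM^*+\Delta$. Optimality gives $G\triangleq N-F\circ\Delta\in\lambda\partial\|Z\|_*$.

The Frobenius bound uses the usual decomposition [16]. Let $\Delta'=(I-UU^\top)\Delta(I-VV^\top)$ and $\Delta''=\Delta-\Delta'$. Then $\Delta''$ has rank at most $2r$, and
$$\lambda\big(\|\Delta'\|_*-\|\Delta''\|_*\big)\le\lambda\big(\|Z\|_*-\|tM^*\|_*\big)\le\langle G,\Delta\rangle\le\lambda\|\Delta\|_*-\|\Delta\|_F^2/\kappa .$$
Hence $\|\Delta\|_F^2\le2\kappa\lambda\|\Delta''\|_*\le2\kappa\lambda\sqrt{2r}\,\|\Delta\|_F$, which is the first claim.

Since $\Delta=(1/F)\circ(N-G)$, (F1) gives $\|\Delta\|\le2\lambda\gamma_2(1/F)$. Together with $\|\Delta\|\le\|\Delta\|_F$, this proves the second claim. ∎

## Appendix C. Proof of Th. 1

### C.1 Setup

Throughout, $C$ denotes constants that depend only on $\kappa$. Every definition and statement made for rows is also made for columns, by transposition.

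Put $\rho=\sqrt{k/n}$ and $R=\lambda\rho$. Since $r\le k$, condition (3) gives
$$\sqrt{n/p}\le\varepsilon\lambda,\qquad1\le p^{-1/2}\le\sqrt{(r+\log n)/p}\le\varepsilon R,\qquad\rho R\le\varepsilon .\tag{4}$$
In particular, $R\le R^2\le\varepsilon\lambda$ and $np\ge\log n$.

Write $h=a-\mathbb Ea$, and define the sampled norm on row $i$ by $\|v\|_i^2=\sum_ja_{ij}v_j^2$. Note that $1\le\mathbb Ea_{ij}\le\min\{\kappa,1/p\}$ and $|h_{ij}|\le1/p$.

**The path.** Let $\varphi_{ij}(x)=\ell(Y_{ij},M^*_{ij}+x)$ for $|x|\le1$. Extend it to a $C^2$ function with constant second derivative on each remaining half-line. The curvature conditions of Assump. 3 then hold on all of $\mathbb R$. For $t\in[0,1]$, define
$$J_t(\Delta)=\sum_{i,j}a_{ij}\varphi_{ij}(\Delta_{ij})+\lambda\|tM^*+\Delta\|_*,\qquad G(\Delta)_{ij}=-a_{ij}\varphi_{ij}'(\Delta_{ij}).$$
Thus $G(0)=W$. For any $\Delta,\Delta'$, the mean value theorem gives
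$$G(\Delta)_{ij}-G(\Delta')_{ij}=-a_{ij}c_{ij}(\Delta_{ij}-\Delta'_{ij}),\qquad c_{ij}\in[1/\kappa,\kappa].\tag{5}$$

Let $\mathcal P$ be the set of pairs $(t,\Delta)$ such that $\Delta$ minimizes $J_t$. For such a pair, write $Z=tM^*+\Delta$ and $G=G(\Delta)$, so that $G\in\lambda\partial\|Z\|_*$.

Let $\hat U,\hat V$ contain the singular vectors of $G$ with singular values at least $\lambda/2$. Then $G\hat V=\hat U\Sigma$ and $G^\top\hat U=\hat V\Sigma$, where $\Sigma$ is diagonal with entries in $[\lambda/2,\lambda]$. Let $\mathcal V$ be the span of $\hat V$, and let $\beta$ be the largest row norm of $\hat U$ or $\hat V$. Maxima over empty sets are zero.

**Leaving out a row.** Let $\mathcal T\subset[0,1]$ be the grid of spacing $\eta=1/\lceil\kappa n^2\rceil$. For $s\in\mathcal T$, let $\Delta^{i,s}$ be the minimizer of smallest Frobenius norm of
$$J^i_s(\Delta)=\sum_{l\ne i}\sum_ja_{lj}\varphi_{lj}(\Delta_{lj})+\frac12\|\Delta_i\|^2+\lambda\|sM^*+\Delta\|_* .$$
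Let $G^{i,s}$ be $G(\Delta^{i,s})$ with row $i$ set to zero.

Put $m=\lceil(48\kappa^3)^2r\rceil$ and $u_i=UU^\top e_i$. Let $\mathcal S^{i,s}$ be the span of $(\Delta^{i,s})^\top u_i$ and the top $m$ right singular vectors of $G^{i,s}$, with a fixed measurable rule for ties. If $m\ge n$, this is all of $\mathbb R^n$. The subspace $\mathcal S^{i,s}$ is independent of the data in row $i$. Define
$$\mathcal N_{i,s}(v)=\|v\|+R\|v\|_\infty+R\operatorname{dist}(v,\mathcal S^{i,s}).$$

**Stability and regularity.** Write $\|E\|_{(i)}^2=\|E_i\|^2+\sum_{l\ne i}\|E_l\|_l^2$. Let $\Phi_s(\Delta)$ be the maximum, over all rows and columns, of
$$\frac{\gamma_2(\Delta)}{\rho R},\qquad\frac{\|\Delta_i\|}{R},\qquad\frac{\|\Delta_i\|_i}{R},\qquad\frac{\|\Delta^{i,s}-\Delta\|_F}{R},\qquad\frac{\|\Delta^{i,s}-\Delta\|_{(i)}}{R}.$$
This is a continuous function of $\Delta$. Call $(t,\Delta)\in\mathcal P$ *$C_0$-regular* if the following hold for all rows and columns:

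- **(a)** $\gamma_2(\Delta)\le C_0\rho R$ and $\max\{\|\Delta_i\|,\|\Delta_i\|_i\}\le C_0R$.
- **(b)** $\beta\le C_0\rho$.
- **(c)** $|\sum_jh_{ij}v_j^2|\le\|v\|^2/8$ for all $v\in\mathcal V$.

### C.2 The random event

**Lemma 2.** *With probability at least $1-n^{-10}$,*
$$\max\{\|W\|,\|h\|,\|H-F\|\}\le C\varepsilon\lambda,\tag{6}$$
*and for all rows and columns, all $s\in\mathcal T$ and all $v\in\mathbb R^n$,*
$$|\langle W_i,v\rangle|\le C\varepsilon R\,\mathcal N_{i,s}(v)+C\varepsilon\lambda\operatorname{dist}(v,\mathcal S^{i,s}),\tag{7}$$
$$\Big|\sum_jh_{ij}v_j^2\Big|\le C\varepsilon\,\mathcal N_{i,s}(v)^2,\qquad\|v\|_i\le C\mathcal N_{i,s}(v).\tag{8}$$

*Proof.* The three matrices in (6) have independent centered entries, with magnitudes and variances at most $C/p$. So (6) follows from (F3) and (4).

Fix $i$ and $s$, and condition on the data outside row $i$. Drop the indices on $\mathcal S$ and $\mathcal N$. For fixed $v,v'\in\mathcal S$, Bernstein's inequality gives each of the following with probability at least $1-2e^{-x}$:
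$$|\langle W_i,v\rangle|\le C\Big(\sqrt{\tfrac xp}\,\|v\|+\tfrac xp\|v\|_\infty\Big),$$
$$\Big|\sum_jh_{ij}v_jv_j'\Big|\le C\Big(\sqrt{\tfrac xp}\,\|v\|_\infty\|v'\|+\tfrac xp\|v\|_\infty\|v'\|_\infty\Big).$$
Take $x=C(r+\log n)$. By (4), the right sides are at most $C\varepsilon R\,\mathcal N(v)$ and $C\varepsilon\,\mathcal N(v)\mathcal N(v')$.

On $\mathcal S$, the function $\mathcal N$ is a norm, and $\dim\mathcal S\le m+1\le Cr$. By (F4) and a union bound, both estimates hold throughout $\mathcal S$, for all $2n$ rows and columns and all grid points. They also imply $\|v\|_i\le C\mathcal N(v)$ on $\mathcal S$.

For general $v$, write $v=v'+v''$, where $v'$ is the orthogonal projection onto $\mathcal S$. Then $\mathcal N(v')\le\mathcal N(v)$ and $|\langle W_i,v''\rangle|\le\|W\|\|v''\|$, which gives (7).

Next, $\|v''\|_i\le p^{-1/2}\|v''\|\le\varepsilon\mathcal N(v)$. The same bound holds with weights $\mathbb Ea_{ij}$. Replacing $v'$ by $v$ therefore changes each of the two weighted sums of squares by at most $C\varepsilon\mathcal N(v)^2$. This gives (8). ∎

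For Remark 2, use the sub-exponential form of Bernstein's inequality for $\langle W_i,v\rangle$. To bound $\|W\|$, truncate the scores at $C\log n$ and recenter. Then (F3) gives $\|W\|\le C\sqrt{n/p}+C(\log n)^{3/2}/p$, which suffices when $np\ge\log^3n$.

The rest of the proof is deterministic, on the event of Lem. 2.

### C.3 Stability implies regularity

**Lemma 3.** *There is $C_0=C_0(\kappa)$ with the following property. Let $K\ge1$, and let $\varepsilon$ be small enough in terms of $K$ and $\kappa$. If $(t,\Delta)\in\mathcal P$ and $\Phi_s(\Delta)\le K$ for some $s\in\mathcal T$, then $(t,\Delta)$ is $C_0$-regular.*

*Proof.* We omit the index $s$. The constants $C$ do not depend on $K$.

**Step 1: replacing the Hessian by the Fisher information.** Taylor's theorem gives $G=W-H\circ\Delta+\Theta$, with $|\Theta_{ij}|\le\kappa a_{ij}\Delta_{ij}^2/2$. Each row and column of $\Theta$ has $\ell_1$ norm at most $\kappa K^2R^2/2$. Put $N=G+F\circ\Delta$. By (F1), (4) and (6),
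$$\|N\|\le\|W\|+\|H-F\|\,\gamma_2(\Delta)+\|\Theta\|\le CK^2\varepsilon\lambda\le\lambda/16 .$$
Since $N-F\circ\Delta\in\lambda\partial\|Z\|_*$, we have $Z=\operatorname{prox}^F(tM^*+(1/F)\circ N)$. Lem. 1, the bound $k\ge\mu r\chi^2$ and the choice of $m$ now give
$$\|u_i\|\,\|\Delta\|\le3\kappa R,\qquad\sigma_{m+1}(G)\le\|N\|+\frac{\|F\circ\Delta\|_F}{\sqrt m}\le\frac\lambda8 .\tag{9}$$

**Step 2: comparison with an independent subspace.** Let $g$ be the maximum of $\|v\|_l$ over all rows $l$ and unit vectors $v\in\mathcal V$, together with its column counterpart. Put $\zeta=\beta+K\rho g$.

Fix $i$ and let $E=\Delta^i-\Delta$. By (5),
$$G-G^i=e_iG_i^\top+\Xi,\qquad\Xi_i=0,\qquad|\Xi_{lj}|\le\kappa a_{lj}|E_{lj}| .$$
Thus $\|\Xi\|_F\le\kappa p^{-1/2}KR\le\lambda/8$. Setting a row to zero does not increase singular values, so $\sigma_{m+1}(G^i)\le\lambda/4$.

Cauchy–Schwarz in each row gives $\|\Xi\hat V\|\le\kappa KRg$. In each column, it gives $\|\Xi^\top\hat U\|\le\kappa KRg$. Also, $\|\hat V^\top G_i\|=\|\Sigma\hat U_i\|\le\lambda\beta$ and $\|G_i\|\|\hat U_i\|\le\lambda\beta$. Hence
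$$\max\big\{\|(G-G^i)\hat V\|,\ \|(G-G^i)^\top\hat U\|\big\}\le\kappa\lambda\zeta .$$

We now use the argument behind Wedin's theorem. Let $Q,Q'$ project onto the orthogonal complements of the top $m$ left and right singular vectors of $G^i$. Then $QG^i=G^iQ'=QG^iQ'$, and this matrix has norm at most $\lambda/4$. From
$$Q\hat U\Sigma=QG^iQ'\hat V+Q(G-G^i)\hat V$$
we get $\|Q\hat U\|\le\frac12\|Q'\hat V\|+2\kappa\zeta$. In the same way, $\|Q'\hat V\|\le\frac12\|Q\hat U\|+2\kappa\zeta$. Therefore $\|Q'\hat V\|\le4\kappa\zeta$. Every unit $v\in\mathcal V$ thus satisfies
$$\operatorname{dist}(v,\mathcal S^i)\le4\kappa\zeta,\qquad\mathcal N_i(v)\le1+CR\zeta .\tag{10}$$

**Step 3: the singular vectors are spread out.** By (7), (8), (10) and $R^2\le\varepsilon\lambda$,
$$g\le C(1+R\zeta),\qquad\|\hat V^\top W_i\|\le C\varepsilon\lambda(\rho+\zeta).$$
Let $d\le KR$ be the largest sampled norm $\|\Delta_i\|_i$ of a row or column. We have $\hat U_i=\Sigma^{-1}\hat V^\top G_i$. By (5), $\|\hat V^\top(G_i-W_i)\|\le\kappa gd$. Consequently,
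$$\beta\le C\varepsilon(\rho+\zeta)+2\kappa gd/\lambda .$$
Combining these inequalities and using $\rho R\le\varepsilon$ gives $\zeta\le CK\rho+CK\varepsilon\zeta$. So $\zeta\le CK\rho$ for small $\varepsilon$.

By (10), $\mathcal N_i(v)\le2$ for unit $v\in\mathcal V$. Then (8) proves (c). For small $\varepsilon$ we also obtain
$$g\le C,\qquad\|\hat V^\top W_i\|\le R,\qquad\beta\le\rho+Cd/\lambda .\tag{11}$$

**Step 4: the rows of the error.** Let $w=e_i-u_i$, and split $\Delta_i=z+b$ with $z=\Delta^\top w$ and $b=\Delta^\top u_i$. Since $w^\top M^*=0$, we have $z=Z^\top w\in\mathcal V$. By (c), $\|z\|\le2\|z\|_i$.

By (9), $\|b\|\le3\kappa R$. The column bounds in $\Phi$ give $\|b\|_\infty\le K\rho R$. Since $(\Delta^i)^\top u_i\in\mathcal S^i$, we also have $\operatorname{dist}(b,\mathcal S^i)\le\rho\|E\|_F\le K\rho R$. Thus $\mathcal N_i(b)\le3\kappa R+2K\varepsilon R$, and (8) gives $\|b\|_i\le CR$.

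Now use $GZ^\top\succeq0$, followed by (5) and (11):
$$0\le w^\top GZ^\top w=\langle G_i,z\rangle-u_i^\top Gz\le2R\|z\|-\frac{\|z\|_i^2}{\kappa}+\kappa\|b\|_i\|z\|_i .$$
It follows that $\|z\|_i\le CR$ and $\|z\|\le CR$. Hence $\|\Delta_i\|\le CR$ and $d\le CR$. Inserting the latter into (11) proves (b).

Finally,
$$\Delta=(UU^\top)\Delta+\big[(I-UU^\top)\Delta\big]\hat V\hat V^\top .$$
In the first product, the rows of $UU^\top$ have norm at most $\rho$ and the columns of $\Delta$ have norm at most $CR$. In the second, the rows of the bracket are the vectors $z$ above, and the columns of $\hat V\hat V^\top$ have norm at most $\beta$. Therefore $\gamma_2(\Delta)\le C\rho R$, which completes (a). ∎

### C.4 Regularity implies stability

**Lemma 4.** *There is $K_0=K_0(\kappa)\ge1$ with the following property for small enough $\varepsilon$. If $(t,\Delta)$ is $C_0$-regular, $s\in\mathcal T$ and $|s-t|\le\eta$, then $\Phi_s(\Delta)\le K_0$.*

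*Proof.* By (a), it suffices to bound $E=\Delta^{i,s}-\Delta$. Write
$$E_\perp=(I-\hat U\hat U^\top)E(I-\hat V\hat V^\top),\qquad E_T=E-E_\perp,$$
and put $x=\|E\|_{(i)}$ and $y=\|E_\perp\|_*$.

**Step 1: curvature of the loss.** We have $E_T=\hat UA^\top+B\hat V^\top$, where $A=E^\top\hat U$ and $B=(I-\hat U\hat U^\top)E\hat V$. Moreover, $\|E_T\|_F^2=\|A\|_F^2+\|B\|_F^2$. Let $h'$ be $h$ with row $i$ set to zero. Then
$$\|E_T\|_{(i)}^2\ge\|E_T\|_F^2+\sum_{l,j}h'_{lj}(E_T)_{lj}^2 .$$
Expand the last square. By (c) for rows, the term from $B\hat V^\top$ is at most $\|B\|_F^2/8$ in absolute value. By (c) for columns, the term from $\hat UA^\top$ is at most $(1/8+\beta^2/p)\|A\|_F^2\le\|A\|_F^2/4$ in absolute value. For the cross term, a spectral bound of the kind used in [17] gives
$$2\Big|\sum_{l,j}h'_{lj}\langle\hat U_l\otimes B_l,\ A_j\otimes\hat V_j\rangle\Big|\le2\|h\|\beta^2\|A\|_F\|B\|_F\le C\varepsilon^2\|E_T\|_F^2 .$$
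Thus $\|E_T\|_{(i)}^2\ge\|E_T\|_F^2/2$. Since $\|E_\perp\|_{(i)}\le p^{-1/2}y$, we get
$$\|E_T\|_F\le\sqrt2\,(x+\varepsilon Ry).\tag{12}$$

**Step 2: growth of the penalty.** Let $\Gamma$ be the polar factor in the compact singular value decomposition of $E_\perp$. The singular values of $G$ outside $\hat U,\hat V$ are below $\lambda/2$, so $\|G+\lambda\Gamma/2\|\le\lambda$. Also, $\langle\Gamma,Z\rangle=0$. By duality,
$$\lambda\|Z+E\|_*\ge\langle G+\lambda\Gamma/2,\ Z+E\rangle=\lambda\|Z\|_*+\langle G,E\rangle+\lambda y/2 .$$
Add the strong convexity bound for the smooth part of $J^i_t$. With $q=G_i+\Delta_i$, this gives
$$J^i_t(\Delta+E)-J^i_t(\Delta)\ge\langle q,E_i\rangle+\frac{x^2}{2\kappa}+\frac{\lambda y}{2}.\tag{13}$$

**Step 3: optimizer comparison.** We have $\|M^*\|_*\le\kappa n^{3/2}$ and $\lambda\rho^2\ge n^{-1/2}$. So $|J^i_t-J^i_s|\le\lambda\eta\|M^*\|_*\le R^2$ everywhere. Since $\Delta+E$ minimizes $J^i_s$, the left side of (13) is at most $2R^2$.

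By (a), (b) and (4)–(6),
$$\|q\|\le\|W\|+\kappa p^{-1/2}\|\Delta_i\|_i+\|\Delta_i\|\le C\varepsilon\lambda,\qquad\|\hat V^\top q\|\le\lambda\beta+\|\Delta_i\|\le CR .$$
Therefore
$$|\langle q,E_i\rangle|\le\big(\beta\|q\|+\|\hat V^\top q\|\big)\|E_T\|_F+\|q\|\,y\le CRx+C\varepsilon\lambda y,$$
where the last step uses (12) and $R^2\le\varepsilon\lambda$. For small $\varepsilon$, (13) becomes
$$\frac{x^2}{2\kappa}+\frac{\lambda y}{4}\le2R^2+CRx .$$
Hence $x\le CR$ and $y\le CR^2/\lambda=C\rho R$. By (12) and (4), $\|E\|_F\le CR$. ∎

### C.5 Completing the proof

Take $C_0$ from Lem. 3 and $K_0$ from Lem. 4, and set $K=2K_0$. Then choose $\varepsilon$ small enough for both lemmas.

The set $\mathcal P$ is compact, because $J_t(\Delta)$ is jointly continuous and is coercive uniformly in $t$. It is also connected. Indeed, suppose it splits into two disjoint nonempty compact sets. For each $t$, the nonempty convex set of minimizers lies in just one of them. Their projections then split $[0,1]$ into two disjoint nonempty closed sets, which is impossible.

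The point $(0,0)$ belongs to $\mathcal P$ and is regular, since there $G=W$ and $\|W\|<\lambda/2$.

Let $(t,\Delta)$ be a limit of regular points, and choose $s\in\mathcal T$ with $|s-t|\le\eta/2$. Lem. 4 and continuity give $\Phi_s(\Delta)\le K_0$. Hence $\Phi_s\le K$ near $\Delta$. By Lem. 3, every point of $\mathcal P$ near $(t,\Delta)$ is regular. The regular points thus form a nonempty open and closed subset of $\mathcal P$, so all of $\mathcal P$ is regular.

In particular, every minimizer $\Delta$ of $J_1$ satisfies (a), which contains the claimed bounds. After decreasing $\varepsilon$ if necessary, $\|\Delta\|_\infty\le C_0\varepsilon\le1/2$.

It remains to return to the original loss. The convex objective in (1), as a function of $Z-M^*$, agrees with $J_1$ on the unit ball of $\|\cdot\|_\infty$. So $M^*+\Delta$ is a local, and hence global, minimizer of (1). Any other minimizer of (1) in this ball also minimizes $J_1$. If there were a minimizer outside the ball, convexity would give one on its boundary, contradicting the bound $1/2$. ∎

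## Appendix D. Proofs of Corol. 1 and Corol. 2

For an admissible link, both losses are $C^3$ with strictly positive second derivative. Their scores are multiples of $f(z)-y$, so they have mean zero at the true parameter. By compactness, Assump. 3 holds with $\kappa$ depending on $f$ and $\alpha$.

The first claim of Corol. 1 follows from $\chi^2\le r$. For the logistic likelihood with uniform sampling, $1/F_{ij}=2+e^{M^*_{ij}}+e^{-M^*_{ij}}$. Applying (F1) to the exponential series gives $\gamma_2(1/F)\le2+2e^\gamma$, which proves the second claim.

For Corol. 2, Sec. 3.1 gives $1/F_{ij}=p/p_{ij}$. This matrix has rank one and entries in $(0,1]$. Hence $\gamma_2(1/F)\le1$ and $\chi=1$. ∎

## Appendix E. Proof of Th. 2

Here all constants depend only on $f$ and $\alpha$.

**Upper bound.** If $\psi(k)\le\varepsilon^2$, apply Th. 1 with $\ell^{\mathrm{FN}}$, for which $\chi=1$, and the smallest $\lambda$ in (3). Clip the entries of the estimate to $[-\alpha,\alpha]$. The risk is at most $C\psi(k)+2\alpha n^{-10}\le C'\psi(k)$. If $\psi(k)>\varepsilon^2$, the zero estimator has risk at most $\alpha$.

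**First lower bound.** Fix a set $J$ of $\lceil n/k\rceil$ columns, and let $0<\tau\le\alpha/5$. For $l=0,\dots,n$, define
$$M^{(l)}_{ij}=\big(\alpha/2+\tau\mathbf 1\{i=l\}\big)\mathbf 1\{j\in J\}.$$
These matrices have rank one. Their left leverage scores are at most $2/n$, and their right leverage scores are at most $k/n$. So they lie in $\mathcal M(k)$. They are pairwise $\tau$-separated in $\|\cdot\|_\infty$.

The Kullback–Leibler divergence of the observations under $M^{(l)}$ from those under $M^{(0)}$ is at most $Cp\tau^2n/k$. For
$$\tau=c\min\big\{1,\sqrt{k\log n/(np)}\big\}$$
and small $c$, this is at most $(\log n)/10$. Fano's method [20, Th. 2.5] then gives risk at least $c'\tau$.

**Second lower bound.** Let $\tau=c\min\{1,k/\sqrt{np}\}$ with $c\le\alpha$. Let $x,y$ be independent random vectors with first coordinate $1$, whose other coordinates are independent and uniform on $\{\pm k^{-1/2}\}$. Since $\|x\|^2,\|y\|^2\ge n/k$, the matrix $M=\tau xy^\top$ lies in $\mathcal M(k)$. It always has $M_{11}=\tau$.

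We compare the resulting mixture with the law under $M=0$ by the second-moment method. The function $q=f-1/2$ is odd, and $|q(z)|\le L|z|$ on $[-\alpha,\alpha]$ for some $L$. Let $D$ be the chi-square divergence of the mixture from the null. For an independent copy $M'$ of $M$,
$$1+D=\mathbb E\prod_{i,j}\big(1+4p\,q(M_{ij})q(M'_{ij})\big)\le\mathbb E\exp\Big(4p\big[q(\tau)^2+q(\tau/\sqrt k)^2(A+B)+q(\tau/k)^2AB\big]\Big),$$
where $A,B$ are independent sums of $n-1$ independent random signs.

We have $p\tau^2\le c^2\min\{1,k^2/n\}\le c^2k/\sqrt n$. With $\omega=4L^2c^2$, the exponent is therefore at most
$$\omega\Big(1+\frac{|A|}{\sqrt n}\Big)\Big(1+\frac{|B|}{\sqrt n}\Big)\le\omega\Big(2+\frac{A^2}{n}+\frac{B^2}{n}\Big).$$
For $\omega<1/2$, sub-Gaussianity gives $\mathbb Ee^{\omega A^2/n}\le(1-2\omega)^{-1/2}$. Hence $1+D\le e^{2\omega}/(1-2\omega)\le2$ for small $c$, and the total variation distance is at most $1/2$. Since $M_{11}$ differs by $\tau$ between the null and the mixture, Le Cam's method gives risk at least $\tau/8$.

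The larger of the two lower bounds is at least a constant times $\min\{1,\psi(k)\}$. ∎
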